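\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pro}{\mathcal{P}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\mrg}{\mathrm{mrg}}
\newcommand{\prof}{\mathrm{prof}}
\newcommand{\ret}{\mathrm{ret}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\inc}{\mathtt{inc}}
\newcommand{\dec}{\mathtt{dec}}
\newcommand{\zero}{\mathtt{zero}}
\newcommand{\halt}{\mathtt{halt}}
\newcommand{\swait}{\mathit{wait}}
\newcommand{\syes}{\mathit{yes}}
\newcommand{\sno}{\mathit{no}}

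\title{One Prophecy per Transition: Simpler Proofs for HyperVPA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic HyperVPA of Kuske, Winter, and Zimmermann places trace quantifiers in front of a visibly pushdown automaton. For $\forall^*\exists^*$ formulas whose stack is controlled by the universal block, these authors characterize model-checking by a game with prophecies. From it, they compute explanations, i.e., Skolem functions given by pushdown transducers with lookahead, in quintuply-exponential time.

We give a short proof of this theorem. It uses one prophecy per transition and one invariant, and it solves no game. The running time drops to doubly exponential, and to exponential for a bounded number of quantifiers.

We also reprove the decidability border: model-checking is decidable if the first quantifier block controls the stack, and undecidable if a later one does. Our undecidability proof is a direct reduction with a fixed three-state automaton, and it works for safety and for reachability acceptance.
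\end{abstract}

\section{Introduction}

Whether a system leaks a secret can rarely be seen from one execution: one has to compare several. Requirements of this kind are known as hyperproperties~\cite{CS}, and they are commonly written in HyperLTL~\cite{CFK}, where an LTL formula is preceded by quantifiers over traces. To make a stack available to the specification, Kuske, Winter, and Zimmermann~\cite{KWZ} replace the LTL formula by a visibly pushdown automaton~\cite{AM} and call the resulting logic HyperVPA.\footnote{There is also a version of~\cite{KWZ} with the subtitle ``Now with More Decidability'' and additional material that we do not treat. Our comparisons refer to the text without this subtitle.} They show that model-checking is decidable when the first quantifier block determines the stack height, and undecidable when a later block does.

More than half of their paper is devoted to explanations. If a system satisfies $\forall\pi.\,\exists\pi'.\,\A$, one would like a machine that turns each trace for $\pi$ into a suitable trace for $\pi'$. Such a machine needs information about the future of its input, which is supplied by prophecies. Their main result on this question is that, if $\pi$ controls the stack, finitely many visibly pushdown prophecies suffice and the machine can be computed. The proof distinguishes nine kinds of prophecies according to the local shape of the stack, and verifies a strategy by a corresponding case analysis. It then obtains the machine by removing alternation from an automaton and solving a visibly pushdown game.

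Our proof draws on that work and on three earlier lines of research.
\begin{itemize}
\item Coenen et al.~\cite{CFST} proposed games with prophecies for $\forall^*\exists^*$ HyperLTL. Beutner and Finkbeiner~\cite{BF} proved the method complete, and Winter and Zimmermann~\cite{WZ} extended it to all quantifier prefixes.
\item Preferring runs that visit accepting states early is a classical way to uniformize relations on infinite words~\cite{CG,CL}. We use it in the form of lexicographically ordered \emph{profiles}. These were used for B\"uchi complementation by Fogarty, Kupferman, Vardi, and Wilke~\cite{FKVW}, building on K\"ahler and Wilke~\cite{KW}.
\item On finite words, Filiot and Servais~\cite{FS} determinize functional visibly pushdown transducers by means of lookahead, and Chistikov and Majumdar~\cite{CM} uniformize arbitrary ones. B\"uchi acceptance does not arise there.
\end{itemize}

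\subparagraph*{Our Contribution.}
We prove the theorem on explanations, with a better time bound, as Theorem~\ref{thm:main}. The profile of a run records at which positions it is in an accepting state. Every accepted word has a \emph{best} accepting run, one with lexicographically greatest profile. For each transition, we have one prophecy, saying that this transition begins a best way to continue until the current top stack symbol is popped. By exchanging pieces of runs, we see that following these prophecies preserves the invariant
\begin{center}
\emph{the transitions chosen so far form a prefix of a best run.}
\end{center}
All best runs have the same profile, so the limit has that profile too and is accepting.

Two ingredients are already present in~\cite{KWZ}: hurrying towards accepting states, and committing at a call to the matching return. We simplify their use in two ways. First, we compare whole profiles instead of the time until the next accepting state, so the objective stays the same throughout a play. Second, we store the commitment in the stack symbol, so calls, returns, and skips need no separate prophecies. The resulting strategy is itself the required transducer.

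We also cover the other two central results of~\cite{KWZ}. For undecidability (Theorem~\ref{thm:undec}), one reduction from counter machines replaces a chain of normal forms. It also settles the cases of safety and reachability acceptance, which are left open there. Decidability (Theorem~\ref{thm:dec}) takes one paragraph; this is the argument of~\cite{KWZ} in condensed form, and we claim no new idea for it. The only results we import are the basic facts on visibly pushdown automata in Proposition~\ref{prop:closure} and the undecidability of halting for two-counter machines.

\section{Preliminaries}

\subparagraph*{Traces and Transition Systems.}
Positions of words are numbered from $0$, and $t[i,\infty)$ is the suffix of $t$ from position $i$ on. The merge $\mrg(t_0,\ldots,t_{k-1})$ of infinite words has the letter $(t_0(i),\ldots,t_{k-1}(i))$ at position~$i$.

A transition system $\T=(V,E,V_I,\lambda)$ is a finite directed graph without dead ends, together with a nonempty set $V_I$ of initial vertices and a labelling $\lambda\colon V\to\Sigma$. We write $\Succ(v)$ for the set of successors of $v$, and put $\Succ(\bullet)=V_I$ for a fresh symbol $\bullet$. Paths are infinite and start in $V_I$. Their label sequences are the traces of $\T$, which form the set $L(\T)$. The $k$-fold synchronous product $\T^k$ has vertex set $V^k$, and its traces are the merges of $k$ traces of $\T$.

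\subparagraph*{Visibly Pushdown Automata.}
Let every letter of $\Sigma$ have one of the types call, return, and skip. An $\omega$-VPA $\A=(Q,\Sigma,\Gamma,q_I,\Delta,F)$ has a finite state set $Q$, a finite stack alphabet $\Gamma$, an initial state $q_I$, a set $\Delta$ of transitions, and accepting states $F$. A configuration consists of a state and a stack content in $\bot\Gamma^*$, with the top on the right. Its \emph{head} is the pair of its state and its top symbol.

A transition $(q,X,a,q',\gamma)$ has head $(q,X)$ and is enabled in the configurations with that head. It reads $a\in\Sigma$, enters $q'$, and replaces $X$ by $\gamma$. We require $\gamma\in X\Gamma$ if $a$ is a call, $\gamma=\varepsilon$ if $a$ is a return and $X\neq\bot$, and $\gamma=X$ otherwise. Thus, a symbol stays unchanged on the stack until it is popped, and $\bot$ is never popped.

A \emph{run} on $t\in\Sigma^\omega$ is a sequence of transitions that can be executed from $(q_I,\bot)$ and reads $t$. It is accepting if it visits $F$ infinitely often, and $L(\A)$ is the set of words with an accepting run. The size $|\A|$ counts states, letters, stack symbols, and transitions.

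\begin{proposition}[\cite{AM}; see also \cite{LMS}]\label{prop:closure}
For $\omega$-VPA over a common typed alphabet, automata for union, intersection, and images under type-preserving letter-to-letter maps can be computed in polynomial time. An automaton for the complement can be computed in time exponential in $|Q|+|\Gamma|$ and polynomial in $|\Sigma|$. Emptiness is decidable in polynomial time.
\end{proposition}

Throughout, ``exponential in $m$'' means $2^{m^{O(1)}}$. We apply the proposition in the following form.

\begin{remark}\label{rem:tracks}
Consider words $\mrg(t,x_1,\ldots,x_m)$ in which $t$ alone determines the type of each letter. Erasing a track $x_j$ preserves types. An automaton can also be made to ignore an additional track, and a B\"uchi automaton becomes an $\omega$-VPA by pushing and popping a dummy symbol. So we may combine $\omega$-regular and $\omega$-VPA-recognizable conditions using $\wedge$, $\vee$, $\neg$, and $\exists x_j$, and obtain an $\omega$-VPA. A negation costs one exponential, and each other operation is polynomial.
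\end{remark}

\section{The Logic and its Decidability Border}

\subsection{HyperVPA}

A formula has the form $\varphi=Q_0\pi_0.\ldots Q_{k-1}\pi_{k-1}.\,\A$, where each $Q_i$ is $\exists$ or $\forall$ and $\A$ is an $\omega$-VPA over $\Sigma^k$. To evaluate $\T\models\varphi$, let the variables range over $L(\T)$ and read $\A$ as the statement $\mrg(\pi_0,\ldots,\pi_{k-1})\in L(\A)$. Model-checking is the problem of deciding this, given $\T$ and $\varphi$. Our bounds do not require the input to list all letters of $\Sigma^k$.

The fragment $\Sigma_{n,j}$ consists of the formulas with $n$ maximal quantifier blocks, the first one existential, in which the $j$-th block \emph{controls the stack}: the type of a letter depends only on the components belonging to that block. The fragment $\Pi_{n,j}$ is defined likewise, with a universal first block.

\subsection{Fragments with Decidable Model-Checking}

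\begin{theorem}[\cite{KWZ}]\label{thm:dec}
For each $n\ge1$, model-checking for $\Sigma_{n,1}$ and for $\Pi_{n,1}$ is decidable in $n$-fold exponential time.
\end{theorem}

\begin{proof}
Merge the variables of the $j$-th block into one variable $x_j$. It ranges over the trace set $T_j$ of a power of $\T$. After replacing $\forall$ by $\neg\exists\neg$, either the formula or its negation reads
\[
\exists x_1\in T_1\ \neg\exists x_2\in T_2\ \cdots\ \neg\exists x_n\in T_n.\ \ \mrg(x_1,\ldots,x_n)\in L,
\]
where $L$ is $L(\A)$ or its complement. Automata for $L$ and the $T_j$ can be built in exponential time. As $x_1$ determines all types, Remark~\ref{rem:tracks} gives an $\omega$-VPA for the set of witnesses $x_1$, using $n-1$ further complementations. Test it for emptiness.
\end{proof}

\subsection{Fragments with Undecidable Model-Checking}

We use the standard observation that one counter suffices to expose an error in an alleged computation of a two-counter machine (see, e.g.,~\cite{Ibarra}). The universal trace proposes the computation, and the existential trace selects the counter.

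\begin{theorem}\label{thm:undec}
There is a fixed $\Pi_{2,2}$ formula $\varphi=\forall\pi_0.\,\exists\pi_1.\,\A$ for which it is undecidable whether a given $\T$ satisfies $\varphi$. The automaton $\A$ is deterministic and complete, with three states and one stack symbol. It can be chosen with safety acceptance (avoid one state) or with reachability acceptance (visit one state).
\end{theorem}

\begin{proof}
A two-counter machine $M$ is a finite program with instructions ``increment counter $j$ and go to $\ell$'', ``if counter $j$ is zero go to $\ell$, else decrement it and go to $\ell'$'', and ``halt'', where $j\in\{1,2\}$. It is undecidable whether $M$ halts when started with both counters at zero~\cite{Minsky}.

View the control flow of $M$ as a transition system. An increment gives a vertex labelled $\inc_j$, a test gives two vertices labelled $\zero_j$ and $\dec_j$, and a halting instruction gives a vertex labelled $\halt$ whose only edge is a self-loop. Every other vertex has edges to the vertices of the instruction that follows it. The vertices of the first instruction are initial.

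At a position of a trace, let $c_j$ be the number of earlier $\inc_j$ minus the number of earlier $\dec_j$. The position is a \emph{$j$-error} if it carries $\dec_j$ and $c_j=0$, or if it carries $\zero_j$ and $c_j>0$. The computation of $M$ yields the only error-free trace, since any other path makes an error where it first deviates. No error occurs after a $\halt$.

Let $\T_M$ consist of two disjoint copies of this system, where the label $o$ becomes $(o,j)$ in copy $j$. Declare a letter $((o,i),(o',j))$ a call if $o'=\inc_j$, a return if $o'=\dec_j$, and a skip otherwise. Then $\pi_1$ controls the stack. The automaton $\A$ has the initial state $\swait$ and two sinks $\syes$ and $\sno$. In state $\swait$, on the letter above, it applies the first rule that fits:
\begin{enumerate}
\item If $o\ne o'$, go to $\sno$.
\item If $o=\halt$, go to $\sno$.
\item If $o=\dec_j$ and the top symbol is $\bot$, or $o=\zero_j$ and it is not, go to $\syes$.
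\item Stay in $\swait$.
\end{enumerate}
The states $\swait$ and $\syes$ are accepting.

Let $w$ be the sequence of operations of $\pi_0$, and let $\pi_1$ lie in copy $j$. While $\A$ is in $\swait$, its stack height is the value $c_j$ of $w$. So it can accept only if $w$ has an error or contains no $\halt$. Conversely, if $w$ has a $j$-error, then $\A$ accepts when $\pi_1$ follows $w$ in copy $j$. If $w$ contains no $\halt$, following $w$ in either copy works. Hence $\T_M\models\varphi$ if and only if the error-free trace contains no $\halt$, i.e., $M$ does not halt.

For reachability acceptance, let rule~2 lead to $\syes$, and make only $\syes$ accepting. Now a suitable $\pi_1$ exists if and only if $w$ has an error or contains $\halt$. Hence $\T_M\models\varphi$ if and only if $M$ halts.
\end{proof}

\begin{corollary}[\cite{KWZ}]
For $1<j\le n$, model-checking is undecidable for $\Sigma_{n,j}$ and for $\Pi_{n,j}$.
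\end{corollary}

\begin{proof}
The negation of the formula above is equivalent to a $\Sigma_{2,2}$ formula. One of the two fits into the blocks $j-1$ and $j$. Fill the other blocks with unused variables.
\end{proof}

\section{Explanations and Counterexamples for One Alternation}

Fix a transition system $\T$ and a $\Pi_{2,1}$ formula $\varphi$ with $k$ universal quantifiers, $k'$ existential quantifiers, and automaton $\A$. Put $\T_\forall=\T^k$ and $\T_\exists=\T^{k'}$. We write $\lambda$ for both labellings and let $\A$ read pairs in $\Sigma^k\times\Sigma^{k'}$. The type of a pair depends only on its first component, so $\Sigma^k$ is a typed alphabet.

Call $t'\in L(\T_\exists)$ a \emph{witness} for $t$ if $\mrg(t,t')\in L(\A)$. Then $\T\models\varphi$ says that every $t\in L(\T_\forall)$ has a witness.

\subsection{Games with Prophecies}

A \emph{prophecy} is a language of infinite words over $\Sigma^k$. For a finite set $\Pro$ of prophecies, the game $\game(\Pro)$ of~\cite{KWZ} proceeds as follows. In round $i=0,1,\ldots$, Falsifier names a vertex $\rho(i)$ of $\T_\forall$ and a set $S_i\subseteq\Pro$. Verifier answers with a vertex $\rho'(i)$ of $\T_\exists$. Let $t=\lambda(\rho)$. Falsifier is \emph{truthful} if
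\begin{equation}\label{eq:truth}
S_i=\{P\in\Pro\mid t[i,\infty)\in P\}\qquad\text{for all }i.
\end{equation}
Verifier wins every play in which $\rho$ is not a path. If $\rho$ is a path, she wins provided that $\rho'$ is a path and, in case Falsifier is truthful, $\lambda(\rho')$ is a witness for $t$. She wins the game if she has a strategy that wins all plays.

A \emph{pushdown transducer with lookahead $\Pro$} is a deterministic visibly pushdown automaton over $\Sigma^k\times2^{\Pro}$, without acceptance condition, whose transitions each output a vertex of $\T_\exists$. When fed the letters $(\lambda(\rho(i)),S_i)$, it implements a strategy for Verifier. Its \emph{output on $t$} is its output on the letters $(t(i),S_i)$, with $S_i$ given by~\eqref{eq:truth}. It is an \emph{explanation} if its output on each $t\in L(\T_\forall)$ is a path whose trace is a witness for $t$.

\subsection{Prophecies from Best Segments}

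We first turn the search for a witness into the search for an accepting run. Call an $\omega$-VPA \emph{predictive} if for every stack symbol $X\ne\bot$ there is a state $\ret(X)$ that is entered by all transitions popping $X$. This is achieved by guessing return states in advance, as in the textbook translation of pushdown automata into grammars~\cite{HU}.

\begin{lemma}\label{lem:product}
In time polynomial in $|\A|$ and the size of $\T_\exists$, one can construct a predictive $\omega$-VPA $\B$ accepting exactly the words that have a witness. Its transitions are marked with vertices of $\T_\exists$ such that the marks along any prefix of a run form a prefix of a path. For an accepting run on $t$, the trace of this path is a witness for $t$.
\end{lemma}

\begin{proof}
Let $V$ be the vertex set of $\T_\exists$. Form the product with states $Q\times(V\cup\{\bullet\})$, initial state $(q_I,\bullet)$, and accepting states $F\times V$. It has the transition $((q,v),X,a,(q',v'),\gamma)$, marked $v'$, whenever $v'\in\Succ(v)$ and $(q,X,(a,\lambda(v')),q',\gamma)$ is a transition of $\A$. An accepting run on $t$ is the same as a path $\rho'$ together with an accepting run of $\A$ on $\mrg(t,\lambda(\rho'))$.

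To obtain $\B$, let the product push a pair $(Y,e)$, for an arbitrary state $e$ of the product, instead of $Y$. Such a pair is treated like $Y$, except that only transitions entering $e$ may pop it. Erasing the annotations turns a run of $\B$ into a run of the product. Conversely, a run of the product lifts to $\B$: annotate each pushed symbol with the state entered when it is popped, or arbitrarily if it never is. Neither translation changes states or marks.
\end{proof}

In particular, $\T\models\varphi$ if and only if $L(\T_\forall)\subseteq L(\B)$. From now on, transitions, heads, and runs are those of $\B$.

\begin{definition}[Profile, best run]
The \emph{profile} $\prof(r)$ of a finite or infinite sequence $r$ of transitions is obtained by writing $1$ for each transition that starts in an accepting state and $0$ for each other one. Profiles of equal length are ordered lexicographically, with $0<1$. A \emph{best run} on $t$ is an accepting run whose profile is greatest among the accepting runs on $t$.
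\end{definition}

\begin{definition}[Segment]
A \emph{segment} on $t$ from the head $(q,X)$ is a sequence of transitions, executable from $(q,\bot X)$ (from $(q,\bot)$ if $X=\bot$), that either
\begin{itemize}
\item reads a finite prefix of $t$ and pops this occurrence of $X$ with its last transition, or
\item reads all of $t$, never pops this occurrence of $X$, and visits accepting states infinitely often.
\end{itemize}
\end{definition}

A segment never inspects the stack below $X$, so it can be executed from every configuration with head $(q,X)$. Moreover,
\begin{equation}\label{eq:length}
\text{all segments on the same word from the same head have the same length.}
\end{equation}
Indeed, if $X\neq\bot$ and some prefix of the word has more returns than calls, they all read the shortest such prefix. Otherwise, they are all infinite. A segment is \emph{best} if its profile is greatest among the segments on the same word from the same head.

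\begin{definition}[Prophecies]
The set $\Pro$ contains, for each transition $\tau$, the prophecy
\[
P_\tau=\{t\mid\text{some best segment on $t$ from the head of $\tau$ begins with }\tau\}.
\]
\end{definition}

\begin{lemma}\label{lem:recognize}
One can construct $\omega$-VPA for all $P_\tau$ in time exponential in $|\B|$.
\end{lemma}

\begin{proof}
Let $h=(q,X)$ be the head of $\tau$. Let $K_h$ consist of the words $\mrg(t,p)$ such that $p$ is the profile of a segment on $t$ from $h$, padded with $1^\omega$ if finite. Define $K_\tau$ likewise, allowing only segments that begin with $\tau$.

An $\omega$-VPA for $K_h$ simulates $\B$ from $q$, lets its own bottom symbol stand for $X$, and compares each bit of $p$ with the simulated transition. When that transition would pop this $X$, it moves instead to a new state, in which it checks that all remaining bits are $1$. The new state and the accepting states of $\B$ are accepting. For $K_\tau$, add an initial state from which only $\tau$ is simulated. Both automata have polynomial size.

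By~\eqref{eq:length}, padding does not affect the order of profiles. So $t\in P_\tau$ if and only if
\[
\exists p.\ \Bigl(\mrg(t,p)\in K_\tau\ \wedge\ \neg\exists p'.\ \bigl(\mrg(t,p')\in K_h\wedge p<p'\bigr)\Bigr).
\]
The lexicographic order is $\omega$-regular and there is a single negation, so Remark~\ref{rem:tracks} gives the claim.
\end{proof}

\begin{definition}[Transducer]
Fix an order on the transitions. The transducer $\D$ simulates $\B$. On input $(a,S)$, it takes the first enabled transition $\tau$ that reads $a$ and satisfies $P_\tau\in S$, and it outputs the mark of $\tau$. If there is no such transition, it \emph{gives up}: from then on, it always outputs some fixed successor of its previous output (of $\bullet$, if there is none).
\end{definition}

The output of $\D$ is a path of $\T_\exists$, whatever the input. The next lemma is proved in Subsections~\ref{sec:sound} and~\ref{sec:complete}.

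\begin{lemma}\label{lem:correct}
If Verifier wins $\game(\Pro)$, then $\T\models\varphi$. If $\T\models\varphi$, then $\D$ is an explanation and implements a winning strategy for Verifier in $\game(\Pro)$.
\end{lemma}

It yields the main theorem.

\begin{theorem}\label{thm:main}
Given a transition system $\T$ and a $\Pi_{2,1}$ formula $\varphi$, one can compute a finite set $\Pro$ of prophecies, represented by $\omega$-VPA, and a pushdown transducer $\D$ with lookahead $\Pro$ such that:
\begin{enumerate}
\item Verifier wins $\game(\Pro)$ if and only if $\T\models\varphi$.
\item In that case, $\D$ implements a winning strategy for her and is an explanation.
\end{enumerate}
Computing $\Pro$ and $\D$ and determining the winner takes doubly-exponential time, and exponential time if the number of quantifiers is bounded.
\end{theorem}

\begin{proof}
Both items follow from Lemma~\ref{lem:correct}. We can build $\T_\forall$, $\T_\exists$, and $\B$ in exponential time, and in polynomial time if the number of quantifiers is bounded. Each remaining task takes time exponential in their size: constructing $\Pro$ (Lemma~\ref{lem:recognize}), tabulating $\D$ (as $|\Pro|\le|\B|$), and determining the winner by testing $L(\T_\forall)\subseteq L(\B)$ (Proposition~\ref{prop:closure}).
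\end{proof}

A \emph{counterexample} for a $\Sigma_{2,1}$ formula is an explanation for its negation. The negation is the $\Pi_{2,1}$ formula obtained by dualizing the quantifiers and complementing the automaton.

\begin{corollary}
If $\T$ violates a $\Sigma_{2,1}$ formula, a counterexample can be computed in doubly-exponential time.
\end{corollary}

\begin{proof}
The complement automaton is computable in exponential time. Hence so is $\B$, and the rest of the preceding proof is unchanged.
\end{proof}

\begin{remark}
We did not need an automaton for the winning condition of $\game(\Pro)$, but one further exponential provides it. The condition is a positive Boolean combination of $\omega$-regular conditions, acceptance by $\A$, and ``Falsifier is not truthful''. An $\omega$-VPA for the last one guesses a round $i$ and a prophecy $P$. From round $i$ on, it runs an automaton for $P$ if $P\notin S_i$, and one for the complement of $P$ otherwise. Before round $i$, it pushes a dummy symbol, which the simulation treats as $\bot$.
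\end{remark}

\subsection{Soundness}\label{sec:sound}

This direction is the usual one~\cite{BF,KWZ}. Suppose that Verifier has a winning strategy, and let $t\in L(\T_\forall)$. Let Falsifier play, truthfully, a path with trace $t$. The strategy answers with a path whose trace is a witness for $t$. Hence $\T\models\varphi$, which proves the first claim of Lemma~\ref{lem:correct}.

\subsection{Completeness}\label{sec:complete}

We show that $\D$ always holds a prefix of a best run. The first lemma establishes this invariant, and the second one maintains it.

\begin{lemma}\label{lem:best}
There is a best run on every $t\in L(\B)$.
\end{lemma}

\begin{proof}
Let $R$ be the set of infinite sequences of transitions all of whose finite prefixes extend to accepting runs on $t$. It consists of runs on $t$, contains the accepting ones, and is compact in the product topology. As $\prof$ is continuous, $\prof(R)$ is a nonempty closed subset of $\{0,1\}^\omega$. It therefore has a greatest element, say $\prof(r)$ with $r\in R$.

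Suppose that $r$ is not accepting, so $\prof(r)=x0^\omega$ for a finite word $x$. The prefix of $r$ of length $|x|$ extends to an accepting run. The profile of that run starts with $x$ and has a later $1$, contradicting maximality. So $r$ is accepting, and thus best.
\end{proof}

\begin{lemma}\label{lem:step}
Let $u$ be the prefix of length $i$ of a best run on $t$. Then some transition $\tau$ enabled after $u$ satisfies $t[i,\infty)\in P_\tau$. For every such $\tau$, the sequence $u\tau$ is again a prefix of a best run on $t$.
\end{lemma}

\begin{proof}
Let $(q,\gamma X)$ be the configuration reached by $u$. In this proof, all segments are on $t[i,\infty)$ from $(q,X)$. Write the given best run as $usz$, where $s$ ends with the transition that pops this occurrence of $X$. If it is never popped, then $s$ is the whole remainder and $z$ is empty. In both cases, $s$ is a segment.

For every segment $s'$, the sequence $us'z$ is an accepting run on $t$. To see this, recall from~\eqref{eq:length} that $s$ and $s'$ have the same length. If it is infinite, then $s'$ itself visits accepting states infinitely often. If it is finite, then both $us$ and $us'$ lead to the configuration $(\ret(X),\gamma)$, because $\B$ is predictive. They also end at the same position of $t$, so $z$ can follow either of them.

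As $usz$ is best, we get $\prof(us'z)\le\prof(usz)$, and hence $\prof(s')\le\prof(s)$. So $s$ is a best segment, and its first transition proves the first claim.

Now let $\tau$ be enabled after $u$, with $t[i,\infty)\in P_\tau$. Then $\tau$ begins a best segment $s'$. Since $s$ is best too, $\prof(s')=\prof(s)$. Therefore $us'z$ is a best run, and it begins with $u\tau$.
\end{proof}

\begin{proof}[Proof of the second claim of Lemma~\ref{lem:correct}]
Let $\T\models\varphi$ and $t\in L(\T_\forall)$, so $t\in L(\B)$. Run $\D$ on $t$. By Lemma~\ref{lem:best}, the empty sequence is a prefix of a best run on $t$. Note that $t[i,\infty)\in P_\tau$ implies that $\tau$ reads $t(i)$. So, by Lemma~\ref{lem:step} and induction, $\D$ never gives up, and every finite prefix of the simulated run $r$ is a prefix of a best run on $t$.

All best runs on $t$ have one and the same profile, so $r$ has this profile as well. Hence $r$ is accepting. By Lemma~\ref{lem:product}, its marks yield a witness for $t$. Thus $\D$ is an explanation.

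As a strategy, $\D$ always produces a path. If Falsifier plays a path with trace $t$ and is truthful, then $\D$ produces its output on $t$, whose trace is a witness. So the strategy is winning.
\end{proof}

\section{Conclusion}

For $\Pi_{2,1}$ formulas, an explanation is obtained by resolving the nondeterminism of a single product automaton. Each choice depends only on the current head and on lookahead of exponential size in that automaton. Correctness rests on two facts: best runs exist, and segments can be exchanged. This gives explanations for $\Pi_{2,1}$ and counterexamples for $\Sigma_{2,1}$ in doubly-exponential time.

If the second block controls the stack instead, model-checking is undecidable already for a fixed $\forall\exists$ formula with safety or reachability acceptance. We have not considered games with prophecies for more than one quantifier alternation.

\end{document}
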